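\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\floatstyle{ruled}
\newfloat{algo}{thpb}{lop}
\floatname{algo}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\title{Metric Facility Location with Few Messages:\\
Threshold 2 for Uniform Costs, 3 for Non-Uniform Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well metric facility location can be approximated with
a near-linear number of messages on an $n$-node clique in the $\mathcal{CONGEST}$
model. Every node must name the facility that serves it, and local computation is
unrestricted. Fix $\eps>0$. For uniform opening costs, ratio $2+\eps$ is
achievable with $O(1)$ rounds and $O(n)$ messages, whereas ratio $2-\eps$ requires
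$\Omega(n^{7/6}/\log n)$ messages. For non-uniform costs, ratio $3+\eps$ is
achievable with $O(\log\log n)$ rounds and $O(n\log n)$ messages, whereas ratio
$3-\eps$ requires $\Omega(n^{3/2}/\log n)$ messages. The upper bounds hold in
expectation. The lower bounds hold for all randomized algorithms that use
polynomially many rounds. Thus, for every fixed ratio strictly between 2 and 3,
non-uniform costs make the problem polynomially more expensive. The main
difficulty in the lower bounds is that each distance is known to both of its
endpoints. Our method for handling this also shows that constructing a
breadth-first search tree in polynomially many rounds takes
$\Omega(n^{3/2}/\log n)$ messages, even when nodes know their neighbors'
identifiers.
\end{abstract}

\section{Introduction}

This paper asks how much of the bandwidth of a clique an approximation algorithm
really needs. We work in the $\mathcal{CONGEST}$ model on a complete network whose
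nodes have the commonly known identifiers $1,\dots,n$. Rounds are synchronous, a
link carries at most one $O(\log n)$-bit message per round in each direction, and
local computation is free. A single round can involve $\Theta(n^2)$ messages, so a
very fast algorithm may still communicate a great deal.

Our subject is \emph{metric facility location}. The nodes are the points of a
metric space $(X,D)$. Node $j$ knows its opening cost $f_j\ge 0$ and its distance
to every other node. All these numbers are integers bounded by a polynomial in
$n$. A solution is a map $\phi:X\to X$. It opens the facilities in $\phi(X)$ and
has cost
\[ \sum_{i\in\phi(X)} f_i+\sum_{j\in X}D(j,\phi(j)). \]
We write $OPT$ for the minimum cost. Node $j$ must output $\phi(j)$ and whether
$j$ itself is open. We do not require $\phi(j)$ to be the nearest open facility,
but we charge for the one that is named. The costs are \emph{uniform} if all $f_j$
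are equal.

Gehweiler, Lammersen and Sohler \cite{GLS} gave a constant-round
$O(1)$-approximation for uniform costs. Berns, Hegeman and Pemmaraju \cite{BHP}
handled non-uniform costs in expected $O(\log\log n)$ rounds through a reduction
to ruling sets. Faster ruling set algorithms have since brought this down to
$O(\log\log\log n)$ rounds \cite{HPS} and then to $O(1)$ rounds \cite{CKPU}.
Measured in rounds, the two versions of the problem now look alike.

The analysis in \cite{BHP} suggests that they differ in another respect. Let
$B(j,r)=\{y:D(j,y)\le r\}$. The Mettu--Plaxton radius $r_j$ \cite{MP} is defined
by $\sum_{y\in B(j,r_j)}(r_j-D(j,y))=f_j$, and $j$ can compute it alone. For
uniform costs, $\sum_j r_j=\Theta(OPT)$ \cite{BCIS}. For non-uniform costs, Berns
et al.\ replace $r_j$ by $\overline r_j=\min_i\{D(j,i)+r_i\}$, which depends on
the data of every node. Their reduction accordingly begins with an all-to-all
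broadcast, and it ends with another to announce the open facilities. This raises
two questions. What ratio can be reached without such broadcasts? Does the answer
depend on whether the costs are uniform?

\paragraph{Main result.} With near-linearly many messages, the threshold ratio
$\alpha$ is exactly 2 for uniform costs and exactly 3 for non-uniform costs. For
every fixed $\eps>0$ we prove the following bounds.
\begin{center}
\begin{tabular}{l|c|l|l}
Costs & $\alpha$ & Sufficient for ratio $\alpha+\eps$ & Necessary for ratio $\alpha-\eps$\\ \hline
uniform & 2 & $O(n)$ messages, & $\Omega(n^{7/6}/\log n)$ messages\\
 & & $O(1)$ rounds & \\ \hline
non-uniform & 3 & $O(n\log n)$ messages, & $\Omega(n^{3/2}/\log n)$ messages\\
 & & $O(\log\log n)$ rounds &
\end{tabular}
\end{center}
The lower bounds (Theorem~\ref{thm:lower}) allow shared randomness, any constant
success probability, and any polynomial number of rounds. Some limit on rounds is
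unavoidable, because a node can encode its whole input in the time at which it
sends one message. In the upper bounds (Theorem~\ref{thm:upper}), the ratio,
rounds and messages are all expectations, and one node solves facility location
instances exactly. Constants may depend on $\eps$, and $n$ is assumed to be large.

\subsection{Technical Overview of Contributions}

\begin{enumerate}
\item \textbf{Reduction from finding hidden centers.} We construct a random graph
in which each \emph{leaf} is adjacent to one \emph{center} and to many
\emph{decoys}. The centers are also adjacent to many decoys. In the associated
metric, a leaf that identifies its center pays 1. Any other leaf effectively pays
2 under uniform costs, and 3 when only the centers are cheap.

\item \textbf{A lower bound for inputs shared by two nodes.} Set disjointness
shows that one leaf cannot cheaply tell its center from its decoys. This does not
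simply add up over the leaves. The decoys know the same edges, and they can cancel
those edges from a sketch, as in \cite{AGM}. We therefore fix the edges of almost
all decoys. The remaining decoys send so little that we can take a union bound
over everything they might say. We then compare the network with an experiment in
which the leaves and centers have independent inputs. For $p$ hidden edges, the
union bound and the comparison together lose a factor $2^{O(p)}$. Each discovered
edge gains an arbitrarily small constant factor, which outweighs this loss.

\item \textbf{Improving a solution with $O(n)$ sampled distances.} Given any
solution of cost $C$, we sample $O(n)$ distances that support a solution of
expected cost at most $\alpha\cdot OPT+\eps C/10$. Repeating this step from a
crude starting solution gives both upper bounds.
\end{enumerate}

\subsection{Related Work}

When nodes know their neighbors' identifiers (the $KT_1$ assumption), sketching
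can save many messages. A minimum spanning tree needs only
$n\,\mathrm{polylog}\,n$ of them \cite{KKT}, and on a clique this is compatible
with a sub-logarithmic number of rounds \cite{PS}. Superlinear lower bounds for
general $KT_1$ algorithms are scarce. The closest work is that of Robinson
\cite{Rob}, who proves one for spanners by hiding essential edges among
inessential ones and measuring how much the nodes must learn. Dufoulon et al.\
\cite{DPPPR} obtain $KT_1$ bounds for graph optimization from two-party
communication complexity, and they use a planted matching in the weaker $KT_0$
model. Neither output size nor a two-party cut explains our bounds. Our output has
only $O(n\log n)$ bits, and two parties could simply exchange the list of centers.

Assadi, Kol and Oshman \cite{AKO} use a hidden matching with shared edges to prove
one-round sketching bounds. Braverman et al.\ \cite{BEOPV} prove a tight
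message-passing bound for multiparty disjointness, where the players do not share
inputs. Our step of isolating a few quiet decoys was suggested by the cut-set bound
for regenerating codes \cite{DGWWR}. For facility location, Bandyapadhyay et al.\
\cite{BIPP} prove a round lower bound in the $k$-machine model, in which the metric
is given by a graph and a facility must learn its clients. We know of no earlier
superlinear message lower bound for constant-factor metric facility location on a
clique.

Our algorithm borrows several ideas. These are the three-edge detour of Shmoys,
Tardos and Aardal \cite{STA}, Cohen's least-rank samples of balls \cite{Coh}, the
opening rules of Czumaj et al.\ \cite{CGJKV}, and the tree embedding of
Fakcharoenphol, Rao and Talwar \cite{FRT}.

\section{Reduction from the Hidden-Center Problem}

\subsection{Instances}\label{sec:instances}

Fix an integer constant $\kappa\ge1$. For an integer $s$, put
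\[ h=4\kappa s^2,\qquad q\in\{1,\kappa h\},\qquad p=qh,\qquad m=pq. \]
We use $q=\kappa h$ for uniform costs and $q=1$ for non-uniform costs. We define a
random bipartite graph $G$ whose nodes have the following roles.
\begin{itemize}
\item The left side has $m$ \emph{leaves}. They form $q$ \emph{zones} of size $p$,
and each zone is divided into \emph{blocks} of size $h$. The left side also has
$qs$ numbered groups of $2qs$ \emph{decoys} each.
\item The right side has $p$ \emph{centers}. For every block, it also has $s$
numbered groups of $2s$ decoys each.
\end{itemize}
There are $q^2$ blocks, so there are $4q^2s^2=m/\kappa$ decoys in all. Take the
largest $s$ for which $m+p+m/\kappa<n$. The remaining $o(m)$ nodes are
\emph{spare}. They are isolated, lie on the left, and have fixed identifiers. Then
$m=\Theta(n)$, and
\[ s=\Theta(n^{1/6})\ \text{ if } q=\kappa h,\qquad s=\Theta(n^{1/2})\ \text{ if } q=1. \]

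The two sides are fixed and publicly known. Within each side, the roles (including
zone, block and group) are assigned uniformly at random. The edges come from the
following independent uniform choices.
\begin{enumerate}
\item Each zone is joined to the centers by a perfect matching.
\item Each leaf is joined to exactly half of every group belonging to its block.
\item Each center is joined to exactly half of every group on the left.
\end{enumerate}

In the \textsc{HiddenCenter} problem, each node is told its neighbors in $G$ and
whether it is a center. Spare nodes may be told the roles of all nodes.
Communication takes place on the clique, and every node outputs an identifier. A
leaf is \emph{correct} if it outputs the unique center adjacent to it.

To obtain a metric, put distinct nodes on the same side at distance 2. Put nodes
on opposite sides at distance 1 if they are adjacent, and at distance 3 otherwise.
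Two edges of length 1 always lead back to the same side, so the triangle inequality
holds. In the \emph{uniform instance} ($q=\kappa h$), every opening cost is $h$. In
the \emph{non-uniform instance} ($q=1$), centers cost 0 and all other nodes cost
$3m$. In both cases a node can compute its facility location input without
communication.

\subsection{Cost Analysis}

Throughout the paper, $\alpha=2$ in the uniform case and $\alpha=3$ in the
non-uniform case.

\begin{lemma}\label{lem:cost}
In both instances $OPT\le(1+7/\kappa)m$, and a solution with $k$ correct leaves
costs at least $\alpha m-2k$.
\end{lemma}
\begin{proof}
Opening all centers costs $hp=m/\kappa$ in the uniform instance and 0 in the other.
Each leaf then pays 1. There are at most $2m/\kappa$ decoys and spare nodes, and
each pays at most 3. This proves the first claim.

In the uniform instance, a leaf pays less than 2 only if it connects to its center,
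to an adjacent decoy, or to itself. Measure savings against a payment of 2 per
leaf. An open decoy saves at most $h$ in total, and an open leaf saves 2. Neither
saving exceeds the opening cost $h$. Hence the cost is at least $2m-k$.

In the non-uniform instance, opening any node other than a center costs $3m$. If
only centers are open, the leaves pay $3m-2k$.
\end{proof}

\begin{theorem}\label{thm:reduction}
Let $0<\eps<1$ and $\kappa\ge42/\eps$. In either instance, every solution of cost
at most $(\alpha-\eps)OPT$ has at least $\eps m/4$ correct leaves.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cost},
$2k\ge\alpha m-(\alpha-\eps)(1+7/\kappa)m\ge(\eps-21/\kappa)m\ge\eps m/2$.
\end{proof}

\section{The Cost of Finding Hidden Centers}

Fix a deterministic algorithm for \textsc{HiddenCenter}, and stop it after
$R=n^{O(1)}$ rounds. Extend each node's program arbitrarily so that it is defined
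on every sequence of incoming messages. Choose $b=\Theta(\log n)$ so that a
message, together with its round, sender and receiver, has a nonzero $b$-bit code.

In its $r$th \emph{step}, a node reads the messages sent to it in round $r-1$ and
sends those of round $r$. In step $R+1$ it announces its output instead of sending.
We order the steps within a round by identifier, so that steps happen one at a
time. A \emph{history} of a node is the record of what it read, sent and announced
in some initial sequence of its steps.

\subsection{Isolating a Matching}

Independently of $G$, choose a zone, an index in $\{1,\dots,s\}$ and an index in
$\{1,\dots,qs\}$, all uniformly. The $p$ leaves of this zone and the $p$ centers
are \emph{active}. The first index selects one decoy group for each block of the
zone. The second selects one decoy group on the left. Let $W$ be the union of the
selected groups. Every decoy lies in $W$ with probability $1/(qs)$.

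We use the following notation for an active node $v$.
\begin{itemize}
\item $A_v$ is the set of the $p$ active nodes on the other side.
\item $\sigma(v)\in A_v$ is the \emph{partner} of $v$ in the matching of the chosen
zone.
\item $Y_v$ is the selected group to which $v$ has edges. Its size is $2s_v$, where
$s_v=s$ for a leaf and $s_v=qs$ for a center. Note that $s\le s_v\le p$.
\item $S_v$ is the set of the $s_v$ neighbors of $v$ in $Y_v$. We call it the
\emph{mask} of $v$.
\item $N_v$ is the set of the other neighbors of $v$. It is disjoint from
$A_v\cup Y_v$.
\end{itemize}
The \emph{background} consists of all random choices except $\sigma$ and the masks.
Given the background, the matching and the masks are independent and uniform. The
background also determines the input of every node that is neither active nor in
$W$.

\subsection{What a Single Node Can Reveal}

Fix a background and an active node $v$. For a history $\tau$ and $u\in A_v$,
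consider running $v$ with neighbor set $N_v\cup S\cup\{u\}$ and feeding it the
incoming messages recorded in $\tau$. Let $\lambda_v(\tau,u)$ be the fraction of
the $s_v$-subsets $S$ of $Y_v$ for which $v$ reproduces $\tau$. Put
\[ \overline\lambda_v(\tau)=\frac1p\sum_{u\in A_v}\lambda_v(\tau,u). \]
We say that $\tau$ \emph{points to} $u\in A_v$ if
$\lambda_v(\tau,u)>4\overline\lambda_v(\tau)$, or if $\tau$ ends with the output
$u$. The empty history points to no node. Let $\xi\in(0,1)$ be a constant, to be
chosen later. A history of $v$ is \emph{short} if it contains at most
$t_v=\xi s_v/b$ messages, counting both those sent and those read.

An \emph{interrogator} is a deterministic rule that chooses the next incoming
messages of $v$ from its history. In a \emph{solo run}, $v$ gets a uniform partner
and a uniform mask and then runs against an interrogator. Let $\delta_v$ be the
maximum, over all interrogators, of the probability that some short history in the
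solo run points to the partner. The \emph{list} $\Lambda$ of a run is the set of
all nodes to which its short histories point.

\begin{lemma}\label{lem:list}
For every interrogator, $\E|\Lambda|\le1+p\delta_v/4$.
\end{lemma}
\begin{proof}
The output contributes at most one node. For $u\in A_v$, consider the short
histories that agree with the interrogator and satisfy
$\lambda_v(\tau,u)>4\overline\lambda_v(\tau)$. Let $T_u$ consist of those having no
proper prefix of the same kind. The run passes through $T_u$ with probability
\[ \sum_{\tau\in T_u}\overline\lambda_v(\tau)\le\frac14\sum_{\tau\in T_u}\lambda_v(\tau,u)
=\frac14\,\Prob(\text{the run passes through }T_u\mid\text{the partner is }u). \]
The average of these conditional probabilities over $u$ is at most $\delta_v$.
\end{proof}

The partner is therefore noticeably more likely to be listed than any other node.
Repetition turns this bias into a protocol for set disjointness. We use the
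following theorem \cite{KS,Raz}. Suppose that Alice and Bob hold subsets of a
$d$-element set with at most one common element. For an absolute constant $c_0>0$,
deciding whether the subsets intersect, with public coins and error at most $1/3$,
takes at least $c_0d$ bits.

\begin{lemma}\label{lem:solo}
Let $\Delta=\sum_{v\text{ active}}\delta_v$. Over the random background,
$\E\Delta\le c_1\xi p$ for an absolute constant $c_1$ and all large $n$.
\end{lemma}
\begin{proof}
Condition on $v$ being active, on $N_v$, and on $U=A_v\cup Y_v$. By symmetry, $Y_v$
is a uniform $2s_v$-subset of $U$, and $\delta_v$ is a function of this subset. Let
$\delta$ be its mean. It suffices to show that $\delta=O(\xi)$, so we may assume
$\delta\ge12/p$. Fix an optimal interrogator for each value of $Y_v$.

\emph{Embedding.} Let $d=s_v-1$. Since $|U|\ge3s_v$, we can fix disjoint sets
$U_0,U_1,U_2\subseteq U$ of sizes $d$, $s_v+1$ and $d$. Let Alice hold
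$P\subseteq U_0$ and Bob hold $Q\subseteq U_0$, with $|P\cap Q|\le1$. Alice pads
$P$ with elements of $U_1$ to a set $P'$ of size $s_v+1$. Bob pads
$(U_0\setminus Q)\cup U_1$ with $|Q|$ elements of $U_2$ to a set $Y$ of size
$2s_v$. Then $P'\setminus Y=P\cap Q$.

\emph{One trial.} The players draw a public uniform permutation $\psi$ of $U$.
Alice runs $v$ with neighbor set $N_v\cup\psi(P')$, and Bob runs the interrogator
for $Y_v=\psi(Y)$. They stop when the run ends or would cease to be short. To skip
silent rounds, each player announces when it would next transmit if it heard
nothing, and the earlier one transmits. A trial therefore costs
$O((t_v+1)b)=O(\xi s_v)$ bits, as $b=o(s)$. Bob then computes $\Lambda$ and gives
one vote to every $e\in Q$ with $\psi(e)\in\Lambda$.

Suppose that $P\cap Q=\{u\}$. The trial is then a solo run with uniform $Y_v$ and
partner $\psi(u)$. So $u$ gets a vote with probability $\delta$. For any other
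$e\in Q$, the image $\psi(e)$ is uniform on $A_v\setminus\{\psi(u)\}$ given
$\psi(P')$ and $\psi(Y)$. By Lemma~\ref{lem:list}, $e$ gets a vote with probability
at most $(1+p\delta/4)/(p-1)\le\delta/2$.

\emph{Repetition.} Choose an absolute constant $\gamma\in(0,1/2)$ whose binary
entropy is at most $c_0/2$. Run $K=\lceil96/(\gamma\delta)\rceil$ independent
trials. Bob keeps the elements with at least $3\delta K/4$ votes. If he keeps at
most $\gamma d$ elements, he sends this set, using $c_0d/2+O(1)$ bits, and Alice
reports whether it meets $P$. Otherwise they answer ``disjoint.''

The protocol never errs on disjoint sets. If $P\cap Q=\{u\}$, Chebyshev's
inequality shows that each element is wrongly kept or wrongly dropped with
probability at most $16/(\delta K)\le\gamma/6$. So $u$ is dropped with probability
at most $1/12$. By Markov's inequality, more than $\gamma d-1$ other elements are
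kept with probability at most $1/5$, for large $d$. The error is thus below $1/3$.
It follows that $K\cdot O(\xi s_v)\ge c_0d/2-O(1)$, which gives $\delta=O(\xi)$.
\end{proof}

\subsection{Analysis of the Whole Network}

A \emph{script} is a list of messages to be sent by the nodes of $W$, with their
rounds, senders and receivers. In the \emph{scripted network}, the nodes of $W$
follow the script regardless of their inputs, and all other nodes run the
algorithm.

Consider a matched pair $\{v,\sigma(v)\}$. If at some time the history of one
member points to the other, we call the member for which this happens first a
\emph{finder}. A pair has at most one finder, and it has one if its leaf is
correct. A finder is \emph{early} if its history is short at that first time.

\begin{lemma}\label{lem:many}
Fix a background, a script and an integer $k\ge1$. Over the choice of $\sigma$ and
the masks, the scripted network has at least $k$ early finders with probability at
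most $2^{8p}(e\Delta/k)^k$.
\end{lemma}
\begin{proof}
Fix sets $I'\subseteq I$ of active nodes. We will show that
\begin{equation}\label{eq:fixed}
\Prob(\text{the set of finders is $I$, and all of $I'$ are early})\le(16e)^p\prod_{v\in I'}\delta_v .
\end{equation}
There are at most $4^p$ choices of $I$. The sum of the products over all $I'$ of
size $k$ is at most $\Delta^k/k!\le(e\Delta/k)^k$. Since $64e<2^8$, the lemma
follows from (\ref{eq:fixed}).

\emph{An experiment with independent partners.} Give each active node $v$ a uniform
partner $u_v\in A_v$ and a uniform mask, all independently. These partners need not
form a matching. Run the scripted network with one additional rule. When the
history of a node $v\in I$ first points to $u_v$, we \emph{redirect} the node $u_v$.
Its partner becomes $v$, and its mask is redrawn uniformly from the masks that
reproduce its current history with partner $v$. We skip the redirection if
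$u_v\in I$, if $u_v$ has already been redirected, or if no such mask exists. Write
$\mathbf Q$ for probability in this experiment. Let $\mathcal F$ be the event that
every $v\in I'$ has a short history pointing to $u_v$.

We claim that
\begin{equation}\label{eq:product}
\mathbf Q(\mathcal F)\le\prod_{v\in I'}\delta_v .
\end{equation}
Reveal the histories step by step, together with all random choices made so far for
nodes outside $I'$. For $v\in I'$, reveal $u_v$ when the history of $v$ first points
to it, and call $v$ \emph{pending} until then. The revealed information determines
the messages read in the next step. Nodes of $I'$ are never redirected. So, given
this information, the inputs of the pending nodes are independent, and each is
conditioned only on reproducing its own history and on being pending.

For a pending node $v$, let $\Phi_v$ be the largest conditional probability, over
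all interrogators continuing from its current history, that a short history will
point to $u_v$. When $v$ stops being pending, fix $\Phi_v$ at 1 if its history is
short and at 0 otherwise. Initially $\Phi_v=\delta_v$. A step of $v$ does not
increase $\Phi_v$ in conditional expectation, because an interrogator could supply
the same messages and then continue optimally. The step changes none of the other
values. Thus $\prod_{v\in I'}\Phi_v$ is a supermartingale. Its final value is the
indicator of $\mathcal F$, which proves (\ref{eq:product}).

\emph{Comparison with the scripted network.} Consider a matching $\sigma$ and a
tuple $\boldsymbol\tau=(\tau_v)$ of complete histories of the active nodes. Suppose
that they occur together with positive probability and that their set of finders is
$I$. The tuple determines the behavior of all inactive nodes. Since the masks are
independent,
\[ \Prob(\sigma,\boldsymbol\tau)=\frac1{p!}\prod_v\lambda_v(\tau_v,\sigma(v)). \]
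In the experiment, consider the event that the histories are $\boldsymbol\tau$ and
that $u_v=\sigma(v)$ for all $v\in I$. On this event, exactly the nodes of
$\sigma(I)$ are redirected, at times determined by $\boldsymbol\tau$ and
$\sigma|_I$. Its probability $\mathbf Q(\sigma|_I,\boldsymbol\tau)$ is therefore a
product with one factor for each active node $v$:
\[
\begin{cases}
\lambda_v(\tau_v,\sigma(v))/p & \text{if } v\in I,\\[1mm]
\overline\lambda_v(\tau'_v)\,\lambda_v(\tau_v,\sigma(v))/\lambda_v(\tau'_v,\sigma(v)) & \text{if } v\in\sigma(I),\\[1mm]
\overline\lambda_v(\tau_v) & \text{otherwise.}
\end{cases}
\]
Here $\tau'_v$ is the history of $v$ when it is redirected. In the second case
$\tau'_v$ does not point to $\sigma(v)$, since $v$ is not the finder of its pair.
In the third case $\tau_v$ does not point to $\sigma(v)$, since the pair has no
finder. In both cases the factor is at least $\lambda_v(\tau_v,\sigma(v))/4$. Hence
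\[ \Prob(\sigma,\boldsymbol\tau)\le\frac{4^{2p}\,p^{|I|}}{p!}\;\mathbf Q(\sigma|_I,\boldsymbol\tau). \]
The restriction $\sigma|_I$ fixes $|I|$ distinct pairs, so it has $(p-|I|)!$
extensions to a matching. Moreover, $p^{|I|}(p-|I|)!/p!\le p^p/p!\le e^p$. Summing
over the outcomes counted in (\ref{eq:fixed}) gives at most
$(16e)^p\,\mathbf Q(\mathcal F)$. Together with (\ref{eq:product}), this proves
(\ref{eq:fixed}).
\end{proof}

\begin{theorem}\label{thm:hidden}
Fix $\kappa$, $\eps\in(0,1)$ and a polynomial $R$. There is a constant $c>0$ such
that the following holds for both choices of $q$ and all large $n$. For every
randomized \textsc{HiddenCenter} algorithm, the probability that it halts within
$R$ rounds, sends at most $M=c\,ms/b$ messages, and has at least $\eps m$ correct
leaves is at most $\eps$.
\end{theorem}
\begin{proof}
By averaging over its coins, we may assume that the algorithm is deterministic. Let
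$\mathcal E$ be the event in the statement, and put $c=\eps^2\xi/72$. The
\emph{load} of a node is the number of messages it sends or receives. Let
$\mathcal E'$ be the event that $\mathcal E$ holds and that
\begin{enumerate}
\item[(i)] at least $\eps p/2$ active leaves are correct;
\item[(ii)] the active leaves have total load at most $16M/(\eps q)$;
\item[(iii)] the nodes of $W$ send at most $8M/(\eps qs)$ messages.
\end{enumerate}
Fix an input in $\mathcal E$, and choose the zone and the two indices. Condition
(i) holds with probability at least $\eps/2$. By Markov's inequality, (ii) and
(iii) each fail with probability at most $\eps/8$. Therefore
$\Prob(\mathcal E)\le(4/\eps)\Prob(\mathcal E')$.

Suppose that $\mathcal E'$ holds. The centers have total load at most $2M$, and
$M=c\,pqs/b$. Hence
\[ \sum_{v\text{ active}}\frac{\mathrm{load}(v)}{t_v}\le\frac{16cp}{\eps\xi}+\frac{2cp}{\xi}\le\frac{\eps p}{4}. \]
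So at most $\eps p/4$ active nodes ever have a history that is not short. By (i),
there are at least $k=\lceil\eps p/4\rceil$ early finders. By (iii), the messages
sent by $W$ form a script with at most $p/b$ messages. There are at most $2^p$ such
scripts. Under the script that actually occurs, every node outside $W$ behaves as
it does in the real network. Lemma~\ref{lem:many} and a union bound now give
\[ \Prob(\mathcal E'\mid\text{background})\le2^{9p}(e\Delta/k)^k . \]

By Lemma~\ref{lem:solo}, $\Delta\le\sqrt\xi\,p$ except with probability
$c_1\sqrt\xi$. Choose $\xi$ so small that $4e\sqrt\xi/\eps\le2^{-40/\eps}$ and
$c_1\sqrt\xi\le\eps^2/8$. When $\Delta\le\sqrt\xi\,p$, the bound above is at most
$2^{9p}2^{-10p}$. Thus $\Prob(\mathcal E)\le(4/\eps)(\eps^2/8+2^{-p})\le\eps$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\eps,\beta\in(0,1)$. Consider a randomized facility location algorithm in
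which each node outputs its facility. Suppose that on every instance, with
probability at least $\beta$, it halts within a fixed polynomial number of rounds,
sends at most $M$ messages, and attains the ratio stated below.
\begin{enumerate}
\item[(a)] Ratio $2-\eps$ for uniform costs requires $M=\Omega(n^{7/6}/\log n)$.
\item[(b)] Ratio $3-\eps$ for non-uniform costs requires $M=\Omega(n^{3/2}/\log n)$.
\end{enumerate}
The same bounds hold if the ratio, rounds and messages are bounded in expectation.
They hold even when all nonzero distances lie in $\{1,2,3\}$.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:reduction} with Theorem~\ref{thm:hidden}, applying the
latter with parameter $\min\{\eps/4,\beta/2\}$. This gives $M>c\,ms/b$, and the
values of $s$ in Section~\ref{sec:instances} yield (a) and (b).

Now suppose that the expected ratio is at most $\alpha-\eps$. By Markov's
inequality, the ratio is at most $\alpha-\eps/2$ with probability at least
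$\eps/6$. The rounds and the messages each exceed $24/\eps$ times their expectation
with probability at most $\eps/24$. So the first part applies with
$\beta=\eps/12$.
\end{proof}

\section{Reaching the Thresholds}

We describe the algorithm with shared randomness and remove that assumption at the
end. Node 1 is the \emph{leader}. A node \emph{reports} an incident edge by having
the endpoints and the length of the edge delivered to the leader. For a graph $H$
of reported edges, let $D_H\ge D$ be its shortest-path distance, and let $OPT_H$ be
the optimum under $D_H$. A leader that knows $H$ and the opening costs can compute
a solution whose true cost is at most $OPT_H$. We call this \emph{solving} $H$.
\emph{Ranks} are shared independent values $\pi(x)$, $x\in X$, each uniform in
$[0,1]$.

\subsection{Algorithm}

Algorithm~\ref{alg:main} uses a small constant $\eta\le1/100$ and
$L=\lceil\eta^{-5}\rceil$. In each iteration it assigns a weight $w_j$ to every
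node $j$. The \emph{radii} of $j$ are the integer powers of $1+\eta$ in
$[\eta w_j,26w_j]$. There are at most $\eta^{-2}$ of them, and there are none if
$w_j=0$.

\begin{algo}
\begin{enumerate}
\item The nodes send their opening costs to the leader and report the starting
graph $H_0$. The leader solves $H_0$ and obtains a solution $\phi$.
\item Repeat $T$ times, with fresh ranks and independent random choices:
\begin{enumerate}
\item The leader sends $\phi(j)$ to each $j$, and $j$ reports the edge
$\{j,\phi(j)\}$.
\item For each nonempty \emph{cluster} $K=\phi^{-1}(i)$, the leader computes
$a_K=\bigl(f_i+\sum_{j\in K}D(j,i)\bigr)/|K|$. It sends $w_j=D(j,i)+2a_K$ to each
$j\in K$.
\item For each of its radii $\ell$, with $B=B(j,\ell)$, node $j$ reports
\begin{itemize}
\item the edge to one uniformly \emph{sampled} node of $B$;
\item with probability $\min\{1,L/|B|\}$, the edges to all of $B$ (it
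\emph{reveals} $B$);
\item the edges to the $\min\{L,|B|\}$ nodes of least rank in $B$.
\end{itemize}
\item The leader solves the graph $H$ reported in (a) and (c), and updates $\phi$.
\end{enumerate}
\item The leader tells each node its facility and whether it is open.
\end{enumerate}
\caption{\textsc{SampleAndImprove}}
\label{alg:main}
\end{algo}

\noindent\textit{Starting graph for uniform costs.} Let $f$ be the common cost. We
may assume $f>0$. Each node $j$ reports the edge to $\nu(j)$, the node of least
rank in $B(j,r_j)$.

\medskip\noindent\textit{Starting graph for non-uniform costs.} Draw ranks and a
shared uniform value $\zeta\in[1/2,1)$. Let $k^*=O(\log n)$ be such that
$2^{k^*-1}$ bounds all distances. For $0\le k\le k^*$, let $y_k(j)$ be the node of
least rank in $B(j,\zeta2^k)$. The \emph{level-$k$ signature} of $j$ is
$(y_k(j),\dots,y_{k^*}(j))$. Node $j$ sends a shared random $O(\log n)$-bit hash of
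this signature to node $k+1$. That node replies with $z_k(j)$, the least identifier
that sent it the same hash. Node $j$ reports the edge to $z_k(j)$ for the least $k$
with $z_k(j)\ne j$. All level-$k^*$ signatures agree, so every node except node 1
reports an edge to a smaller identifier. Hence $H_0$ is always a spanning tree.

\subsection{Running Time and Message Analysis}

\begin{lemma}\label{lem:time}
In expectation, Algorithm~\ref{alg:main} takes $O(T+1)$ rounds. It sends
$O((T+1)n)$ messages for uniform costs, and $O(n\log n)$ more for non-uniform costs.
\end{lemma}
\begin{proof}
To report $g$ edges in total, we use the load balancing of \cite{BHP} with a single
destination. Each node sends the leader its number of edges, which is less than
$n$. The leader returns consecutive disjoint intervals of labels. Each edge is sent
to the node given by its label modulo $n$, and that node forwards it to the leader.
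This takes $O(1+g/n)$ rounds and $O(n+g)$ messages. In one iteration,
$\E g\le n+n\eta^{-2}(2L+1)=O(n)$. The starting graph has at most $n$ edges.
Exchanging the hashes takes two rounds and $O(n\log n)$ messages.
\end{proof}

\subsection{Cost Approximation Analysis}

\begin{lemma}\label{lem:start}
$\E\,OPT_{H_0}$ is $O(OPT)$ for uniform costs and $O(\log n)\cdot OPT$ for
non-uniform costs.
\end{lemma}
\begin{proof}
For uniform costs we use the opening rules of \cite{CGJKV}. Open $x$ if $\nu(x)=x$
or $\pi(x)\le r_x/f$. Since $|B(x,r_x)|\ge f/r_x$, the expected opening cost is at
most $2\sum_xr_x$.

From a node $j$, follow $x_1=\nu(j)$, $x_2=\nu(x_1),\dots$ up to the first fixed
point, which is open. Let $\pi_k=\pi(x_k)$, and let $\pi_k=0$ after the sequence
ends. An edge leaving a closed node $x_k$ has length at most $r_{x_k}<f\pi_k$. So
$j$ reaches an open node within distance $r_j+f\sum_k\pi_k$. Expose the ranks one
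ball at a time. When $x_k$ is reached, it has the least rank exposed so far. A new
node $x_{k+1}$ must therefore be an unexposed node of rank below $\pi_k$, and so the
conditional mean of $\pi_{k+1}$ is at most $\pi_k/2$. As $\E\pi_1\le r_j/f$, node
$j$ pays at most $3r_j$ in expectation. The total is at most $5\sum_jr_j$, which is
$O(OPT)$ by \cite{BCIS}.

For non-uniform costs, let $k(u,v)$ be the least level at which distinct nodes
$u,v$ have the same signature. The embedding theorem of \cite{FRT} states that
$\E\,2^{k(u,v)}=O(\log n)\,D(u,v)$. Suppose that no hashes collide. Then
$z_0(u)=u$, and $z_k(u)$ either equals $z_{k-1}(u)$ or is its parent in $H_0$. These
two nodes have the same $y_k$, so they are within distance $2^{k+1}$. Hence
$D_{H_0}(u,v)=O(2^{k(u,v)})$. Every spanning tree has polynomially bounded stretch,
so collisions contribute negligibly if the hashes are long enough. Applying this to
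the connections of an optimal solution proves the claim.
\end{proof}

Now consider one iteration, starting from a fixed solution of cost $C\ge OPT$. Let
$F^*$ be the set of facilities of a fixed optimal solution. In the rest of this
section, the constants in $O(\eta)$ are absolute.

\begin{lemma}\label{lem:weights}
$\sum_jw_j\le3C$, and $D(j,F^*)\le w_j$ for every $j$.
\end{lemma}
\begin{proof}
The first claim follows from $\sum_K|K|a_K=C$. Let $K$ be the cluster of $i$.
Opening $i$ and moving $K$ to it cannot improve the optimal solution, so
$\sum_{j\in K}D(j,F^*)\le|K|a_K$. Averaging $D(i,F^*)\le D(i,j)+D(j,F^*)$ over
$j\in K$ gives $D(i,F^*)\le2a_K$. The second claim follows.
\end{proof}

If $w_j>0$, let $\ell_j$ be the least radius of $j$ that is at least $D(j,F^*)$.
Then
\[ \eta w_j\le\ell_j\le(1+\eta)\max\{D(j,F^*),\eta w_j\}\le2w_j . \]
Let $x_j$ be the node that $j$ samples from $B(j,\ell_j)$. Call $j$ \emph{lucky} if
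\begin{enumerate}
\item[(A)] some $j'$ with $\ell_{j'}=\ell_j$ reveals $B(j',\ell_j)$, and this ball
contains $x_j$; or
\item[(B)] $w_{x_j}\le\ell_j/7$.
\end{enumerate}
If $w_j=0$, then $j\in F^*$. In that case we set $\ell_j=0$ and also call $j$ lucky.
Let $Z$ be the total weight of the unlucky nodes.

\begin{lemma}\label{lem:unlucky}
$\E Z\le\eta C$.
\end{lemma}
\begin{proof}
For a node $x$ and a power $\ell$ of $1+\eta$, let $\mu(x,\ell)$ be the sum of
$1/|B(j,\ell)|$ over all $j$ with $\ell_j=\ell$ and $x\in B(j,\ell)$. This is the
expected number of these nodes $j$ with $x_j=x$. Independently of the samples, the
probability that none of them reveals its ball is at most $e^{-L\mu(x,\ell)}$.
Using $\mu e^{-L\mu}\le1/(eL)$ and summing a geometric series, we get
\[ \E\sum_{j\text{ unlucky}}\ell_j\le\sum_x\sum_{\ell<7w_x}\frac{\ell}{eL}
\le\sum_x\frac{7w_x}{\eta L}\le\frac{21C}{\eta L}. \]
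Since $w_j\le\ell_j/\eta$, it follows that $\E Z\le21\eta^3C\le\eta C$.
\end{proof}

\begin{lemma}\label{lem:paths}
For every outcome of the iteration there is a set $F'\supseteq F^*$ such that
$F'\setminus F^*$ has opening cost at most $Z$, every lucky $j$ has
$D_H(j,F')\le3\ell_j$, and every node $x$ has $D_H(x,F')\le13w_x$.
\end{lemma}
\begin{proof}
Add to $F^*$ the facility $i$ of each cluster $K$ in which more than half of the
nodes are unlucky. We have $f_i\le|K|a_K$, and each node of $K$ has weight at least
$2a_K$. So the added cost is at most $Z$.

Let $x$ lie in the cluster $K$ of $i$. If more than half of $K$ is unlucky, then
$D_H(x,F')\le w_x$. Otherwise, since fewer than half of the nodes of $K$ are farther
than $2a_K$ from $i$, some lucky $z\in K$ has $D(z,i)\le2a_K$. Then
$\ell_z\le2w_z\le8a_K\le4w_x$, and the path $x,i,z$ in $H$ has length at most $w_x$.
Thus $D_H(x,F')\le13w_x$ holds provided that the bound for lucky nodes holds for
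every lucky $z$ with $\ell_z\le4w_x$.

We prove the bound for lucky nodes $j$ in increasing order of $\ell_j$. It is
trivial when $\ell_j=0$. In case (A), the ball revealed by $j'$ contains a node of
$F^*$. So $H$ has a path from $j$ through $x_j$ and $j'$ to $F^*$ of length at most
$3\ell_j$. In case (B) we have $4w_{x_j}<\ell_j$. By induction and the previous
paragraph, $D_H(j,F')\le\ell_j+13w_{x_j}\le3\ell_j$.
\end{proof}

\begin{lemma}\label{lem:improve}
$\E\,OPT_H\le\alpha\cdot OPT+O(\eta)\,C$.
\end{lemma}
\begin{proof}
For arbitrary costs, open $F'$. By Lemma~\ref{lem:paths}, the cost under $D_H$ is at
most $\sum_{i\in F^*}f_i+3\sum_j\ell_j+14Z$. We have
$\ell_j\le D(j,F^*)+O(\eta)w_j$. Lemmas~\ref{lem:weights} and~\ref{lem:unlucky} now
give the claim with $\alpha=3$.

For uniform costs, let $K^*_j$ be the cluster of $j$ in the optimal solution, and
let $g_j$ be the node of least rank in $K^*_j$. Open $F'$, all the nodes $g_j$, and
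every $y$ with $\pi(y)\le\eta w_y/f$. Call this set $F''$. Its expected opening cost
is at most $2f|F^*|+O(\eta)C$. Since $g_j$ is uniform in $K^*_j$, the triangle
inequality through the facility of that cluster gives
\[ \sum_j\E\,D(j,g_j)\le2\sum_jD(j,F^*). \]
The nodes with $w_j|K^*_j|<\eta f$ have total weight at most
$\eta f|F^*|\le\eta C$. By Lemma~\ref{lem:paths}, they pay $O(\eta)C$ in total. It
remains to show that every other node $j$ satisfies
\begin{equation}\label{eq:uniform}
\E\,D_H(j,F'')\le\E\,D(j,g_j)+O(\eta)w_j .
\end{equation}

Put $\theta=\eta^2w_j/f$, and consider two bad events. The first is that
$\pi(g_j)>\theta/\eta^4$. Since $\theta/\eta^4\ge1/(\eta|K^*_j|)$, Markov's
inequality bounds its probability by $\eta$. The second is that, for some radius
$\ell$ of $j$, the ball $B(j,\ell)$ has at least $L$ nodes of rank at most
$\theta/\eta^4$ but none of rank at most $\theta$. Condition on which nodes have rank
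at most $\theta/\eta^4$. Each of them independently has rank at most $\theta$ with
probability at least $\eta^4$. So the second event has probability at most
$\eta^{-2}(1-\eta^4)^L\le\eta$. The bound $13w_j$ always holds, so the bad events
contribute $O(\eta)w_j$ to (\ref{eq:uniform}).

Suppose that neither bad event occurs. If $D(j,g_j)>13w_j$, then
$D_H(j,F'')\le D(j,g_j)$ by Lemma~\ref{lem:paths}. Otherwise $j$ has a radius $\ell$
with $D(j,g_j)\le\ell\le D(j,g_j)+O(\eta)w_j$. If $g_j$ is among the $L$ nodes of
least rank in $B(j,\ell)$, then $H$ contains the edge $\{j,g_j\}$. If it is not,
the ball has $L$ nodes of rank at most $\theta/\eta^4$. Its node $y$ of least rank
then has $\pi(y)\le\theta$, and $H$ contains the edge $\{j,y\}$. If
$w_y\ge\eta w_j$, then $y\in F''$. If $w_y<\eta w_j$, then
$D_H(y,F')\le13\eta w_j$. In every case $D_H(j,F'')\le\ell+13\eta w_j$, which proves
(\ref{eq:uniform}).
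\end{proof}

\begin{theorem}\label{thm:upper}
Fix $\eps\in(0,1)$. With private randomness and unrestricted local computation,
metric facility location on a clique can be solved with the following expected
ratio, rounds and messages. Each node outputs an open facility, not necessarily the
nearest one.
\begin{enumerate}
\item[(a)] For uniform costs: ratio $2+\eps$, $O(1)$ rounds and $O(n)$ messages.
\item[(b)] For non-uniform costs: ratio $3+\eps$, $O(\log\log n)$ rounds and
$O(n\log n)$ messages.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\eta$ so that the term $O(\eta)$ in Lemma~\ref{lem:improve} is at most
$\eps/10$. The cost $C_T$ after $T$ iterations then satisfies
\[ \E C_T\le\frac{\alpha\cdot OPT}{1-\eps/10}+10^{-T}\,\E C_0
\le(\alpha+\eps/3)\,OPT+10^{-T}\,\E C_0 . \]
By Lemma~\ref{lem:start}, the last term is at most $(\eps/3)OPT$ for some $T=O(1)$
in case (a) and some $T=O(\log\log n)$ in case (b). Lemma~\ref{lem:time} bounds the
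rounds and messages.

We remove the shared randomness by Newman's argument \cite{New}. If all opening
costs are 0, the algorithm always returns a solution of cost 0. On every other
input $OPT\ge1$, so the ratio, rounds and messages are always polynomially bounded.
There are only $2^{\mathrm{poly}(n)}$ inputs. By Hoeffding's inequality and a union
bound, some list of $\mathrm{poly}(n)$ outcomes of the shared randomness preserves
all three expectations to within $\eps/3$ on every input. The leader picks a random
entry of this list and sends its index to all nodes, using $n-1$ messages.
\end{proof}

\section{Concluding Remarks}

Theorem~\ref{thm:hidden} does not refer to the metric, and it also applies to a
basic graph problem. Take $G$ with $q=1$. Make one spare node the root, and join it
to all centers and to all other spare nodes. Every node can compute its new
neighbors from its \textsc{HiddenCenter} input. With probability $1-o(1)$ every decoy
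has a neighbor, and then all nodes are within three hops of the root. Each leaf has
depth 2, and its only neighbor of depth 1 is its center. This proves the following.

\begin{theorem}
Consider a randomized algorithm that, on every connected $n$-node graph with a given
root, runs for polynomially many rounds and with probability at least $1/2$ has
every other node output its parent in a breadth-first search tree. In the worst case
it sends $\Omega(n^{3/2}/\log n)$ messages of $O(\log n)$ bits. This holds even if
nodes know their neighbors' identifiers and may send messages to any node.
\end{theorem}

Several questions remain. We have located the two thresholds, but we have not shown
that the exponents $7/6$ and $3/2$ are optimal, and we do not know what happens at
ratios exactly 2 and 3. Our lower bounds use the requirement that each node name its
facility, so the thresholds may be lower if only the set of open facilities is
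wanted. Finally, our algorithm is randomized and its leader solves an NP-hard
problem. It would be interesting to reach the same bounds deterministically, or with
polynomial-time local computation.

\end{document}
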